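# BEYOND COUNTING DIRECTIONS: TWO DEPTH LAWS FOR SET TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gated bank of $k$ matrices applies a context-dependent linear map in a single layer. We determine how many standard Set Transformer blocks are needed to replace it, with softmax attention, LayerNorm and GELU feed-forward layers all present. In dimension $d$ and at feed-forward width $w$, the proposed answer was $\kappa=kd/w$, linear in the bank's transformation degrees of freedom. We show that there are two answers. Approximating a generic bank with $k\le d/2$ to arbitrary accuracy does require $\Omega(\kappa)$ blocks, for any model width, head count and real weights. At every inverse-polynomial accuracy, the linear law fails. For model width proportional to $d$, polynomially bounded weights with $b$ fractional bits, $k\le d$ and polynomially large $\kappa$, the optimal worst-case depth is
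$$\Theta\big(\sqrt\kappa+\kappa\log d/b\big).$$
The construction makes one GELU product serve many output coordinates and separates them only after all matrix directions have been summed. Up to logarithmic factors, the square-root law extends to all $k\le d^2$ and to gated layers with analytic activations. Thus the depth advantage of context-dependent transformations survives against complete Transformer blocks, and its exponent is set by accuracy and precision.

## 1 INTRODUCTION

How many ordinary attention blocks is one context-dependent matrix worth? Matrix Zonotopic Attention mixes $k$ fixed matrices using gates computed from the input set (Zhang & Alanwar, 2026; Anonymous, 2027). A standard block has fixed value projections, but its feed-forward network (FFN) can multiply. Forming every product of a gate and a coordinate takes about $kd$ neurons, or $\kappa=kd/w$ blocks. The case for the architecture depends on whether this cost can be avoided.

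Zhang & Alanwar (2026, Theorem 2) propose that it cannot. They assert a depth bound linear in the transformation degrees of freedom (TDOF) for one explicit bank, both exactly and in mean square, and they leave generic banks open. Anonymous (2027, Theorem 4.3) proves a linear tradeoff for residual stacks whose matrices lie in a square-zero algebra. Those stacks have no FFN, no normalization and no nonzero products between layers.

We first prove the linear law for generic banks against complete blocks. Below depth $k(d-k)/(2w+4d)$, the error has a positive floor that no choice of model width, heads or weights removes. The bound comes from the Hessian tensor, so it applies even when the Transformer has far more parameters than the target.

This floor is smaller than every inverse polynomial well before the depth becomes linear. Our main result is that $\Theta(\sqrt\kappa)$ blocks are necessary and sufficient for inverse-polynomial error. The upper bound holds for every bank, with no rank or sparsity assumption. For $k=d/2$ and $w=\Theta(d)$, a generic bank needs order $d^2$ neurons for arbitrary accuracy, yet $O(d^{3/2})$ neurons reach error $d^{-100}$.

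We also determine the precision that this saving requires.

| Accuracy | Fractional bits per weight | Depth | Result |
|---|---|---|---|
| arbitrary | unrestricted | $\Omega(\kappa)$ | Theorem 4.1 |
| inverse-polynomial | $\Theta(\log d)$ | $\Theta(\kappa)$ | Theorem 4.2 |
| inverse-polynomial | $\Theta(q\log d)$, $1\le q\le\sqrt\kappa$ | $\Theta(\kappa/q)$ | Theorem 4.2 |
| inverse-polynomial | unrestricted | $\Theta(\sqrt\kappa)$ | Theorem 4.2 |

These results concern representation. They make no claim about what training finds.

## 2 RELATED WORK

**Context-dependent transformations.** Besides the square-zero tradeoff, Anonymous (2027) separates one gate from attention without FFNs and from ReLU stacks without normalization. That work also bounds the parameters and bits needed for a family of banks. We borrow two devices from its readout constructions: anchor coordinates that survive LayerNorm, and the identity $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$.

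**Depth and bit extraction.** Reading many bits from one weight goes back to Bartlett et al. (1998; 2019). It yields doubled approximation exponents (Yarotsky, 2018) and memorization with a square-root number of parameters (Vardi et al., 2022a). In those settings an input selects one entry of a stored table, whereas a bank uses all its $kd^2$ coefficients on every input. Width-to-depth conversions simulate the original neurons individually (Kidger & Lyons, 2020; Vardi et al., 2022b; Stier, 2026). Our simulation has polynomially fewer neurons than the layer it replaces. Mao & Xu (2026) stress that parameter savings can conceal a cost in bits, which Theorem 4.2 quantifies here. Our finite-accuracy lower bound adapts the covering method of Petrova & Wojtaszczyk (2023).

**Algebraic tools.** Evaluating an integer polynomial at a large base is Kronecker substitution (von zur Gathen & Gerhard, 2013). Placing independent values at roots of unity comes from batching in homomorphic encryption (Smart & Vercauteren, 2014; Cheon et al., 2017). Bounding a computation through its quadratic part is due to Strassen (1973), and Saha et al. (2026) use such truncations to bound the cost of evaluating Transformers. The tensors we call slices are those of slice rank (Tao, 2016).

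## 3 TARGETS AND COMPARATORS

### 3.1 Gated banks

For a finite multiset $S=\{x_1,\dots,x_n\}\subset\mathbb R^d$ with mean $\mu$, a *bank* is
$$f(\mu)=\Big[M_0+\sum_{l=1}^k\tanh(a_l^\top\mu+\theta_l)M_l\Big]\mu. \tag{1}$$
The bracketed operator varies along at most $k$ matrix directions, so its TDOF is at most $k$. One signed zonotopic core represents (1) exactly (Anonymous, 2027, Theorem B.2). Let $\mathcal F_k$ be the class of banks with $\|M_l\|_2,\|a_l\|_2,|\theta_l|\le1$.

### 3.2 Complete blocks

A *Set Transformer* embeds each token affinely in $\mathbb R^m$ and applies $D\ge1$ self-attention blocks (Lee et al., 2019):
$$Z\leftarrow\mathrm{LN}(Z+\mathrm{MHA}(Z)),\qquad Z\leftarrow\mathrm{LN}(Z+\mathrm{FFN}(Z)).$$
Mean pooling and an affine head give $g(S)\in\mathbb R^d$. MHA is softmax attention with any number of equal heads of total width $m$. Each FFN has one hidden layer of $w$ units with activation $\psi(t)=t\Phi(t)$, the exact GELU. LayerNorm has learned gains and biases and a fixed stabilizer $\epsilon_0\in(0,1]$.

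### 3.3 Finite-accuracy budgets

Fix a constant $\alpha\ge4$ and a sufficiently large constant $C_0$. Asymptotic statements are for $d\to\infty$, and logarithms are binary. Implied constants may depend on $\alpha,C_0,\epsilon_0$ and the target's activation.

A Transformer is *standard* if $m=24d$, $2m\le w\le d^\alpha$, and all parameters have magnitude at most $d^{C_0}$. It has *precision* $b$ if all parameters are multiples of $2^{-b}$. Precision $b=\infty$ permits real parameters.

We fix any input law with $\mu\sim\mathcal N(0,I_d)$ and $\mathbb E\max_i\|x_i\|^2\le d^{2\alpha}$. One example is the law of constant-token sets $S_x=\{x,\dots,x\}$ with Gaussian $x$.

For a class $\mathcal C$, let $D^*(\mathcal C)$ be the least $D$ such that each $f\in\mathcal C$ admits a standard Transformer $g$, with FFN width $w$, precision $b$ and at most $D$ blocks, satisfying
$$\mathbb E\|g(S)-f(\mu)\|^2\le\varepsilon^2.$$

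## 4 THEORETICAL ANALYSIS

### 4.1 Arbitrary accuracy requires linear depth

The first result uses none of the budgets of Section 3.3.

**Theorem 4.1 (Linear law for generic banks).** *Let $d\ge3$ and $1\le k<d$. Fix linearly independent $a_1,\dots,a_k$, any biases and any $M_0$. For Lebesgue-almost every $(M_1,\dots,M_k)$, if*
$$D<\frac{k(d-k)}{2w+4d},$$
*then $\inf_g\mathbb E_{x\sim\mathcal N(0,I_d)}\|g(S_x)-f(x)\|^2>0$. The infimum ranges over all Set Transformers of depth $D$ and FFN width $w$, with arbitrary model width, head count and real parameters.*

**Proof idea.** Each neuron adds a rank-one term to the Hessian, and each LayerNorm adds three slices. Later layers transport these terms without increasing their number. O-minimality bounds oscillation uniformly in the weights, so convergence of values forces convergence of Hessians at some points. A dimension count finishes the proof (Appendix A).

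For $k\le d/2$ and $w\ge d$, the bound is at least $\kappa/12$. This has the order of the direct construction that forms all $kd$ products from given gates.

### 4.2 Polynomial accuracy requires only the square root

**Theorem 4.2 (Sharp depth–precision law).** *Let $k\le d$ and $\kappa=kd/w\ge d^{1/\alpha}$. For $d^{-\alpha}\le\varepsilon\le d^{-1/\alpha}$ and $C_0\log d\le b\le\infty$,*
$$D^*(\mathcal F_k)=\Theta\Big(\sqrt\kappa+\frac{\kappa\log d}{b}\Big). \tag{2}$$

In particular, with real weights no bank in $\mathcal F_k$ obeys a lower bound of order $kd/w$ at this accuracy.

**Why the construction works.** After rounding, the target is an integer vector $Y=\sum_lG_l\widehat M_lX'$, where $G_l$ encodes a gate and $X'$ encodes $\mu$. Choose a base $\beta$ much larger than the entries of $Y$. For any group of $q$ output coordinates,
$$\sum_{s=0}^{q-1}\beta^sY_{i+s}=\sum_lG_l\cdot\Big(\sum_{s=0}^{q-1}\beta^s(\widehat M_lX')_{i+s}\Big). \tag{3}$$
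The factor in parentheses is a single linear form. All groups together therefore need only $O(kd/q)$ products, or $O(\kappa/q)$ blocks. Digits are extracted once, after the sum over $l$. When $q$ is a power of $d$, this takes $O(q)$ further blocks, and the two costs balance at $q=\sqrt\kappa$.

The difficulty is that (3) must be evaluated to $q\log d$ bits, using polynomially bounded weights and passing through every LayerNorm. We perform the products at exponentially small amplitude beside a large anchor. There GELU is almost polynomial, and the distortion caused by LayerNorm decays geometrically (Appendix B).

### 4.3 The full range of directions

TDOF can be as large as $d^2$. When $k\gg d$, the gates no longer fit in the residual stream, so we pack their evaluation as well. The argument applies to the class $\mathcal W_N$ of gated layers
$$f(\mu)=\sum_{j=1}^Nu_j\,(v_j^\top\mu+\theta_j')\,\phi(a_j^\top\mu+\theta_j),$$
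where $u_j,v_j,a_j\in\mathbb R^d$, and all these vectors and biases have norm at most one. The fixed activation $\phi:\mathbb R\to\mathbb R$ is not a polynomial. It extends analytically to a neighborhood of the strip $|\mathrm{Im}\,z|\le1$ and grows at most polynomially on that strip. Tanh, GELU and SiLU qualify.

**Theorem 4.3 (Square-root law for gated layers).** *Let $d^{-\alpha}\le\varepsilon\le d^{-1/\alpha}$, $b=\infty$ and $w\le N\le d^\alpha$. Then*
$$c\sqrt{N/w}\le D^*(\mathcal W_N)\le C\sqrt{N/w}\,\log^8d.$$
*The same bounds hold for $\mathcal F_k$, with $N=kd$, for all $w/d\le k\le d^2$.*

**Why the construction works.** Interpolate the weights of $q$ neurons at roots of unity in a formal variable. A polynomial activation then acts on all $q$ neurons at once, and their sum is a linear function of the resulting coefficients. Substituting a large base for the variable turns those coefficients into digits (Appendix C.2).

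### 4.4 A lower bound at every accuracy

**Proposition 4.4 (Counting bound).** *Let $\mathcal C=\mathcal F_k$ with $\kappa=kd/w$, or $\mathcal C=\mathcal W_N$ with $\kappa=N/w$, where $k,N\le d^\alpha$. There is $c>0$ such that, for $0<\varepsilon\le c$, the depth $D=D^*(\mathcal C)$ satisfies*
$$D\cdot\min\{D\log d+\log(1/\varepsilon),\ b+\log d\}\ge c\,\kappa\log(1/\varepsilon). \tag{4}$$

Taking $\log(1/\varepsilon)=\Theta(\log d)$ gives the lower bounds of Theorems 4.2 and 4.3. At small constant error, (4) still gives $D=\Omega(\sqrt{\kappa/\log d})$. At $\varepsilon\le d^{-\kappa}$ it gives $D=\Omega(\kappa)$, so exponential accuracy already restores the linear lower bound.

## 5 DISCUSSION AND LIMITATIONS

TDOF does control the worst-case depth of complete Set Transformers. The dependence is linear when accuracy is very high or weights are short, and it is a square root when accuracy is polynomial and weights are long. The saving is in blocks, neurons and parameters. Storage is unchanged in order, since the shallowest network uses $O(\sqrt\kappa\,dw)$ parameters of $O(\sqrt\kappa\log d)$ bits each.

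The construction is therefore not a low-precision compression method. Its guarantee is in mean square, and the optimal depth for uniform error remains open. Proposition 4.4 needs bounded weights and model width $O(d)$. Both lower bounds establish the existence of hard banks without exhibiting one. We have not treated inducing points or attention pooling.

## REFERENCES

Anonymous. Beyond routing: Matrix zonotopic attention for Set Transformers. Submitted to *ICLR*, 2027.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

J. H. Cheon, A. Kim, M. Kim, and Y. Song. Homomorphic encryption for arithmetic of approximate numbers. In *ASIACRYPT*, 2017.

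P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

J. Lee, Y. Lee, J. Kim, A. Kosiorek, S. Choi, and Y. W. Teh. Set Transformer: A framework for attention-based permutation-invariant neural networks. In *ICML*, 2019.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

G. Petrova and P. Wojtaszczyk. Limitations on approximation by deep and shallow neural networks. *JMLR*, 24, 2023.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Designs, Codes and Cryptography*, 71, 2014.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

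J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.

T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. In *ICLR*, 2022a.

G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. In *COLT*, 2022b.

J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

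D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

Z. Zhang and A. Alanwar. Matrix zonotopic attention: A context-adaptive value projection for Set Transformers. arXiv:2608.05472, 2026.

## SUPPLEMENTARY MATERIAL: OVERVIEW

Appendix A proves the linear law. Appendix B shows how complete blocks evaluate and unpack a packed sum. Appendix C builds the two packings, and Appendix D proves the counting bound.

## A PROOF OF THEOREM 4.1 (LINEAR LAW FOR GENERIC BANKS)

**Step 1: remove the model width.** On $S_x$ all tokens remain equal, so attention is affine in the common state. By induction, this state is a fixed linear image of a feature vector $y(x)$, initially $(1,x)$, which evolves as follows.

- Attention changes only the linear image.
- An FFN appends $w$ features $\psi(\ell_j(y))$, where the $\ell_j$ are linear forms.
- LayerNorm replaces $y$ by $(1,sy)$, where $s=(y^\top Hy+\epsilon_0)^{-1/2}$ for some $H\succeq0$.

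The output is linear in the final $y$, whose dimension is at most $1+d+D(w+2)$. All the maps $x\mapsto g(S_x)$ thus belong to one finite-parameter family of smooth functions that does not depend on $m$.

**Step 2: decompose the Hessian.** The chain rule gives
$$\nabla^2\psi(\ell(y))=\psi'\,\ell(\nabla^2y)+\psi''\,\nabla(\ell\circ y)\otimes\nabla(\ell\circ y),$$
$$\nabla^2(sy)[p,v]=s\,\nabla^2y[p,v]+(\partial_ps)\partial_vy+(\partial_vs)\partial_py+y\,\nabla^2s[p,v].$$
Call a three-way tensor a *slice* if it is a vector in one mode tensored with a matrix in the other two. Each operation applies a linear map to the output mode of the previous Hessian, which preserves rank-one tensors and each type of slice. It then adds either $w$ rank-one tensors or one slice in each mode.

Choose $p_1,\dots,p_k$ with $a_l^\top p_{l'}=\mathbf 1_{l=l'}$, and let $V=\{a_1,\dots,a_k\}^\perp$. Restrict the two input modes to $\mathrm{span}\{p_l\}$ and $V$. At every point, the restricted Hessian of $g$ lies in the set
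$$\mathcal V\subset\mathbb R^d\otimes\mathbb R^k\otimes\mathbb R^{d-k}$$
of sums of $Dw$ rank-one tensors and $2D$ slices in each mode.

**Step 3: pass to the limit.** The real field expanded by $\exp$ and $\Phi$ is o-minimal (Speissegger, 1999). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). The family of Step 1, the target and their derivatives are all definable.

Let $h$ be a coordinate of $g-f$. On any axis-parallel line, the set $\{|\partial_jh|>\delta\}$ therefore consists of at most $C$ intervals, with $C$ independent of the weights, the line and $\delta$. Take the line in direction $e_j$. Then $h$ is monotone on each interval, and the part where $|h|\le t$ has length at most $2t/\delta$. Fubini's theorem on $[0,1]^d$ gives
$$\mathrm{vol}\{|\partial_jh|>\delta\}\le\mathrm{vol}\{|h|>t\}+2Ct/\delta.$$
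The same estimate applies with a first derivative in place of $h$.

Suppose the infimum is zero. Then $g_i-f\to0$ in measure on the cube for some sequence $g_i$. Applying the estimate twice shows that all second derivatives tend to zero in measure. Hence $\nabla^2(g_i-f)(x_i)\to0$ for some points $x_i$ in the cube.

For $v\in V$,
$$\nabla^2f(x)[p_l,v]=\operatorname{sech}^2(a_l^\top x+\theta_l)\,M_lv.$$
These scalar factors are bounded below on the cube, and $\mathcal V$ is invariant under rescaling the index $l$. Consequently $(M_l|_V)_{l\le k}\in\overline{\mathcal V}$.

**Step 4: count dimensions.** A rank-one tensor has $2d$ parameters. One slice in each mode has $2d+k(d-k)+d^2\le2d^2$ parameters in total. So $\mathcal V$ and its closure are semialgebraic of dimension at most
$$2Ddw+4Dd^2<dk(d-k).$$
The closure is therefore null. Its preimage under the linear surjection $(M_l)\mapsto(M_l|_V)$ is also null. Taking the countable union over the permitted $(D,w)$ completes the proof. □

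## B PACKED EVALUATION IN COMPLETE BLOCKS

Below, a *polynomial* quantity is one bounded by $d^{O(1)}$. In Appendices B and C these exponents do not depend on $C_0$, which is chosen last.

### B.1 Registers that survive LayerNorm

Keep each token in the form
$$z=\rho\,(A,r,-A,-r),\qquad r\in\mathbb R^{12d-1},\quad\rho>0.$$
The anchor $A$ is a large polynomial integer, and the entries of $r$ are the *registers*. Write $\nu=\rho^{-2}-1$ for the distortion.

Give every LayerNorm zero bias and gain $(2A^2/m+\epsilon_0)^{1/2}$. The vector $z$ has mean zero and variance $2\rho^2(A^2+\|r\|^2)/m$. Normalization therefore leaves $r$ unchanged and replaces $\nu$ by
$$\nu'=\frac{\|r\|^2/A^2+\tau\nu}{1+\tau},\qquad\tau=\frac{m\epsilon_0}{2A^2}\le\frac1d. \tag{B.1}$$
Starting from $\rho=1$, we have $\rho\le1$ on every input.

Use FFNs with zero biases, zero output rows at the anchors, and opposite output rows at $r$ and $-r$. Such an FFN performs
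$$r\leftarrow r+\rho^{-1}\sum_{j\le w}c_j\,\psi(\rho\,\ell_j(r)),$$
where each $\ell_j$ is affine, with its constant term read from the anchor. When $\nu\le1$, it can add a multiple of any of the following to a register, for any affine function $t$ of $r$.

**(O1) Affine update.** We have $\rho^{-1}[\psi(\rho t)-\psi(-\rho t)]=t$ exactly. This also allows scaling, overwriting and erasing registers.

**(O2) Threshold.** Since $|\psi(s)-\max(s,0)|=|s|\Phi(-|s|)\le e^{-s^2/2}$,
$$\big|\rho^{-1}[\psi(\rho(Kt+1))-\psi(\rho Kt)]-\mathbf 1_{t>0}\big|\le4e^{-K^2t^2/32}\qquad(K|t|\ge2).$$

**(O3) Even power.** We use finite differences, as in Leshno et al. (1993). The series
$$\psi(s)=\frac s2+\frac1{\sqrt{2\pi}}\sum_{j\ge0}\frac{(-1)^js^{2j+2}}{2^jj!(2j+1)}$$
shows that $|\psi^{(p)}(0)|\ge1/2$ for even $p\ge2$. Cauchy's estimate gives $|\psi^{(p+1)}|=O((p+1)!)$ on $[-1,1]$. By the mean value theorem for finite differences, for $|t|\le1/p$,
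$$\frac{2^{-p}}{\rho\,\psi^{(p)}(0)}\sum_{j=0}^p(-1)^{p-j}\binom pj\psi(j\rho t)=2^{-p}t^p\big[1+O\big(p\nu+(p+2)!\,|t|\big)\big].$$
The output weights are at most two. Taking $p=2$ at the arguments $\zeta(s\pm t)$, subtracting and scaling by $\zeta^{-2}$ gives the product of bounded $s,t$ with error $O(\zeta+\nu)$.

**Finite precision.** Truncate every parameter toward zero to a multiple of $2^{-b}$. This preserves zeros, opposite pairs, the form of $z$ and the inequality $\rho\le1$. The function $\psi$ is 2-Lipschitz. Hence, while parameters and registers are polynomial and $\nu\le1$, truncation adds at most $2^{-b}d^{O(1)}$ per block to each register and to $\nu$.

### B.2 Packings

Let $f$ be a target from Theorem 4.2 or 4.3, and put $R=\log d$. Let $\mathcal G$ be the set of $\mu$ for which every coordinate and every gate argument has magnitude at most $R$. Gaussian tails give $\Pr(\mu\notin\mathcal G)=d^{-\omega(1)}$.

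We need one classical estimate. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$, its $j$th Chebyshev coefficient is at most $2M\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). For $t\mapsto\phi(2Rt)$ we may take $\varrho=1+1/(2R)$ and $M=R^{O(1)}$. Thus degree $O(\log^2d)$ achieves any prescribed inverse-polynomial error on $[-2R,2R]$.

Let $\chi(\mu)$ consist of $\mu$ followed by at most $d$ of the target's tanh gates, and let $Q$ be a polynomial integer. A *code* of $\mu\in\mathcal G$ is an integer vector $X$ with $\|X-Q\chi(\mu)\|_\infty\le1$.

**Definition B.1 (Packing).** Let $p\ge2$ be even, let $p,h\le d$, let $J$ and $\Lambda$ be polynomial, and put $\Omega=2^\Lambda$. A *$(J,p,h,\Lambda)$-packing* of $f$ consists of affine forms $\ell_j$, reals $c_{ij}$, a power of two $\beta\ge8$, a length $L$ and a linear map $\Gamma$. For every code $X$ of every $\mu\in\mathcal G$, they must satisfy:

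1. There are integers $|Y_{is}|\le\beta/8$ with
$$Z_i:=\sum_{j=1}^Jc_{ij}\ell_j(X)^p=\sum_{s=0}^{L-1}Y_{is}\beta^s\qquad(1\le i\le h).$$
2. $\|\Gamma Y-f(\mu)\|\le\varepsilon/2$.
3. The entries of $\Gamma$, the coefficients of $\ell_j$ and the values $\ell_j(X)$ lie in $[-1,1]$.
4. Each of $\sum_j|c_{ij}|$, $\beta^L$ and $2^p(p+2)!$ is at most $\Omega$.

Increasing $\Lambda$ preserves these conditions.

**Proposition B.2 (Evaluation of a packing).** *There is a constant $C_1$ with the following property. If $f$ has a packing with $\Lambda\ge C_1\log d$, and $b\ge(5p+6)\Lambda$, then a standard Transformer of precision $b$ approximates $f$ within $\varepsilon$ in $L^2$ using*
$$O\Big(\log^2d+\frac{Jp}{w}+\frac{p\Lambda}{\log d}+\frac{\Lambda}{\log(2d/h)}\Big) \tag{B.2}$$
*blocks.*

*Proof.* Put $\eta=\Omega^{-5}$ and $\xi=\eta^{p+1}$. We choose polynomial quantities in the order $1/\delta,\ 1/\zeta,\ K,\ A$. We then choose $C_1$ so that $\Omega$ dominates every polynomial factor below. In particular, truncation adds at most $\xi$ per block.

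Steps 1–5 take place on a good event whose conditions are listed as they arise. On this event, every register has a polynomial bound independent of $A$. By (B.1), a large $A$ then ensures $\nu\le\zeta$ throughout. Every threshold argument will have inverse-polynomial magnitude. Since $\log(1/\xi)$ is polynomial, a polynomial $K$ makes each threshold accurate to $\xi$. At most $10d$ registers are used, and blocks outside Step 3 need at most $48d$ neurons.

**Step 1: compute the mean and gates.** Require $\mu\in\mathcal G$ and $\max_i\|x_i\|\le d^\alpha/\delta$. The embedding stores $x_i$ in registers, with $\rho=1$. The first attention layer has zero scores and copies $\mu$ into fresh registers. The next FFN erases $x_i$, and all later attention outputs are zero. Each token now runs the same program with its own $\rho$.

For each gate in $\chi$, put $t=(a_l^\top\mu+\theta_l)/(2R)$. Run the Chebyshev recurrence $T_{j+1}=2tT_j-T_{j-1}$, one step per block, while accumulating the expansion of tanh. An error introduced in this recurrence grows by at most a factor $j+1$ in $j$ steps, because second-kind Chebyshev polynomials satisfy $|U_j|\le j+1$ on $[-1,1]$. For small enough $\zeta$, we obtain $Q\chi(\mu)$ within $\delta/4$ in each coordinate after $O(\log^2d)$ blocks.

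**Step 2: round.** Draw $\sigma$ uniformly from $[0,1)$. Require every coordinate of $Q\chi(\mu)+\sigma$ to be at distance at least $\delta$ from $\mathbb Z$. This fails with probability at most $4d\delta$.

Let $2^e$ be the least power of two above $QR+1$. In each coordinate start from $X=-2^e$, and for $j=e,\dots,0$ apply
$$X\leftarrow X+2^j\,\mathbf 1[Q\chi+\sigma-X-2^j>0].$$
Every computed threshold argument has magnitude at least $\delta/2$ and the correct sign. After $O(\log d)$ blocks, the registers hold the code $X=\lfloor Q\chi(\mu)+\sigma\rfloor$ with error $d^{O(1)}\xi$. The much larger error of Step 1 has been removed.

**Step 3: sum the powers at small amplitude.** Replace $X$ by $\eta X$ and erase the other registers used so far. Then apply $O(\Lambda/\log d)$ blocks with zero FFNs. By (B.1), each LayerNorm divides $\nu$ by at least $d$ and adds $O(\eta^2)$, so we reach $\nu\le\eta$.

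Apply (O3) to each $\eta\ell_j(X)$, and add $c_{ij}/\Omega$ times the result to accumulator $i$. This takes $O(1+Jp/w)$ blocks. The accumulators stay $O(\eta^p)$, so $\nu\le\eta$ persists.

Put $\lambda=2^{-p}\eta^p/\Omega$. The relative error in each power is $O(\Omega\eta)$, so accumulator $i$ ends at
$$\lambda\,[Z_i+O(\Omega^2\eta)]+O(d^{O(1)}\xi)=\lambda\,[Z_i+O(\Omega^{-2})].$$
The equality uses $\xi/\lambda=2^p\Omega\eta\le\Omega^{-3}$.

**Step 4: amplify and shift the digits.** Multiply the accumulators by at most $d$ per block until their scale changes from $\lambda$ to $\beta^{-L}$. This takes $O(p\Lambda/\log d)$ blocks. Each block adds at most $\xi/\lambda$ to the error measured in units of $Z_i$.

Draw independent integers $\omega_s$ uniformly from $[\beta/4,3\beta/4)$. Adding a constant produces
$$t_i=\beta^{-L}\Big(\sum_{s<L}(Y_{is}+\omega_s)\beta^s+\tfrac12\Big)$$
with error $O(\beta^{-L}\Omega^{-2})$.

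Each $Y_{is}+\omega_s$ lies in $[0,\beta)$ and is uniform modulo $\beta/2$. For fixed $X$ and $i$, all bits other than the leading bit of each digit are therefore independent and uniform. Put $n_0=\lceil\log(h\Lambda/\delta)\rceil$. Any $2n_0$ consecutive bits among the first $L\log\beta$ include at least $n_0$ of these random bits, so they are all equal with probability at most $2^{1-n_0}$.

Require that no such constant window occurs for any $i$. This fails with probability at most $2\delta$. Then
$$\operatorname{dist}(2^et_i,\mathbb Z)\ge4^{-n_0}\qquad(0\le e\le L\log\beta). \tag{B.3}$$
Indeed, if at least $2n_0$ bits remain after position $e$, the next $2n_0$ contain both a zero and a one. Otherwise the fractional part of $2^et_i$ is an odd multiple of $2^{e-1}\beta^{-L}\ge4^{-n_0}$.

**Step 5: extract the digits.** Let $s_0=\lfloor\log(2d/h)\rfloor\ge1$. One block computes the thresholds $\mathbf 1[2^{s_0}t_i>j]$ for all $i$ and $1\le j<2^{s_0}$, using at most $4d$ neurons. Their sum over $j$ is $\lfloor2^{s_0}t_i\rfloor$. Each bit of this integer is a combination of the thresholds with coefficients in $\{0,\pm1\}$.

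The same block replaces $t_i$ by $2^{s_0}t_i-\lfloor2^{s_0}t_i\rfloor$. Repeat this, taking fewer bits in the last block if necessary. Errors grow by at most $\beta^L$ in total, so they remain $O(\Omega^{-2})$. This is below half the margin in (B.3). All bits are thus read correctly in $O(\Lambda/s_0)$ blocks.

The vector $\Omega^{-1}\Gamma Y$ is an affine function of these bits with polynomial coefficients. Accumulate it during extraction, and then multiply it by $\Omega$ in $O(\Lambda/\log d)$ blocks. The result $y$ equals $\Gamma Y$ up to $d^{O(1)}\Omega\xi$.

**Step 6: control the remaining inputs.** Let $F$ be a polynomial integer with $F\ge1+\sup_{\mathcal G}\|f\|$. Into $d$ registers never written before, put
$$(K\rho)^{-1}\big[\psi(K\rho(y_j+F))-\psi(K\rho(y_j-F))\big]-F.$$
On the good event this equals $y_j$ up to $O(\xi)$. On every input it has magnitude at most $5F$, even after truncation, because $\psi$ is 2-Lipschitz and the two neurons share their weight on $y_j$.

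The head reads these coordinates of $z$. On the good event, the factor $\rho$ contributes error at most $\sqrt d\,F\zeta$. The total error there is at most $3\varepsilon/4$ for small $\zeta$.

Averaged over $\sigma$ and $(\omega_s)$, the good event fails with probability $O(d\delta)+d^{-\omega(1)}$. Fix a choice achieving this bound. Since $\rho\le1$, the moment $\mathbb E\|g-f\|^4$ has a polynomial bound independent of $\delta$. By Cauchy–Schwarz, a small inverse-polynomial $\delta$ makes the bad event contribute at most $\varepsilon^2/4$ to the mean squared error.

All parameters are polynomial, and the block counts sum to (B.2). □

## C THE UPPER BOUNDS

### C.1 Proof of Theorem 4.2 (sharp depth–precision law)

**Step 1: make the bank integral.** Let $\chi$ contain all $k$ gates, and take $Q=\lceil d^{\alpha+3}\rceil$. Write a code as $X=(X',G_1,\dots,G_k)$ and put $G_0=Q$. Round $QM_l$ entrywise to an integer matrix $\widehat M_l$. Then
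$$Y=\sum_{l=0}^kG_l\widehat M_lX'\in\mathbb Z^d,\qquad\|Q^{-3}Y-f(\mu)\|=O(kd^{3/2}R/Q)\le\varepsilon/2.$$
Choose a polynomial power of two $\beta$ with $\|Y\|_\infty\le\beta/8$ for all codes.

**Step 2: pack the outputs.** For $1\le q\le d$, split the coordinates into $h=\lceil d/q\rceil$ groups of length $L=q$, padding with zeros. Let $\Gamma$ discard the padding and multiply by $Q^{-3}$.

By (3), each packed group is a sum of $k+1$ products of affine forms. Each product is a difference of two squares. Dividing the forms by $\beta^qd^{O(1)}$ and absorbing this factor into $c_{ij}$ gives a packing with
$$p=2,\qquad J=2(k+1)h,\qquad\Lambda=\Theta(q\log d).$$

**Step 3: choose the group size.** We have $2d/h\ge\max\{q,2\}$. For some constant $C_2$, Proposition B.2 therefore gives depth
$$O\Big(\log^2d+\frac\kappa q+\frac{q\log d}{\log(2q)}\Big)$$
whenever $b\ge C_2q\log d$. Take $C_0\ge C_2$ and
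$$q=\min\{\lceil\sqrt\kappa\rceil,\ \lfloor b/(C_2\log d)\rfloor\}\ge1.$$
Since $\kappa\ge d^{1/\alpha}$, the first and third terms are $O(\sqrt\kappa)$. The second is $O(\sqrt\kappa+\kappa\log d/b)$. Proposition 4.4 gives the matching lower bound. □

### C.2 Proof of Theorem 4.3 (square-root law for gated layers)

**Step 1: replace the activation.** Take $\chi(\mu)=\mu$. For a code $X$, put $x=X/Q$ and $\bar x=(x,1)$. Replace $\phi$ by its Chebyshev truncation $P$ on $[-2R,2R]$, of degree less than an even $p=\Theta(\log^2d)$, and call the resulting layer $\tilde f$.

By Cauchy's estimate, $\phi$ is $R^{O(1)}$-Lipschitz on this interval. Large enough $p$ and polynomial $Q$ thus give $\|\tilde f(x)-f(\mu)\|\le\varepsilon/4$. The monomial coefficients of $P$ are at most $2^{O(p)}$.

**Step 2: interpolate groups of neurons.** Let $\vartheta_s=(2s-1)\pi/(2q)$ for $1\le s\le q$. The numbers $e^{\pm i\vartheta_s}$ are the $2q$ roots of $t^{2q}=-1$. For reals $y_1,\dots,y_q$, discrete Fourier inversion shows that
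$$\frac1q\sum_{j=0}^{2q-1}\Big(\sum_{s=1}^qy_s\cos j\vartheta_s\Big)t^j$$
takes the value $y_s$ at $e^{\pm i\vartheta_s}$. Its coefficients are real and bounded by $\max_s|y_s|$.

Split the neurons into $\lceil N/q\rceil$ groups, padding with zeros. In group $\gamma$, interpolate the vectors $u_j$, $(v_j,\theta_j')$ and $(a_j,\theta_j)$ coordinatewise to obtain $U_\gamma(t)$, $V_\gamma(t)$ and $W_\gamma(t)$. Define
$$H(t,x)=\sum_\gamma U_\gamma(t)\,\big(V_\gamma(t)^\top\bar x\big)\,P\big(W_\gamma(t)^\top\bar x\big).$$
Its degree in $t$ is less than $L=2q(p+1)$.

The sum of the $n$th powers of the roots is $2q(-1)^j$ when $n=2qj$, and it is zero otherwise. Hence
$$\tilde f(x)=\frac12\sum_{t^{2q}=-1}H(t,x)=q\sum_{j\ge0}(-1)^j\,[t^{2qj}]H(t,x), \tag{C.1}$$
where $[t^n]$ denotes a coefficient.

**Step 3: clear denominators.** Round all coefficients of $U_\gamma,V_\gamma,W_\gamma$ and $P$ to multiples of $1/Q_1$, and mark the results with hats. The sum of absolute coefficients in $t$ is a submultiplicative norm. Each term of $H$ has at most $p+1$ factors, each of polynomial norm. So $H$ has norm $d^{O(p)}$, and $\widehat H-H$ has norm $d^{O(p)}/Q_1$. A suitable integer $Q_1=d^{O(p)}$ changes (C.1) by at most $\varepsilon/4$.

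With $\Delta=Q_1^{p+2}Q^p$, the numbers $Y_{is}=\Delta[t^s]\widehat H_i(t,X/Q)$ are integers. They are bounded by $\beta/8$ for a power of two $\beta=d^{O(p^2)}$. Equation (C.1) supplies a map $\Gamma$ with entries in $\{0,\pm q/\Delta\}$ and $\|\Gamma Y-f(\mu)\|\le\varepsilon/2$.

**Step 4: write the packed value as a sum of powers.** Substituting $t=\beta$ gives
$$Z=\Delta\widehat H(\beta,X/Q)=\sum_\gamma\Delta\widehat U_\gamma(\beta)\,y_\gamma\widehat P(z_\gamma).$$
Here $y_\gamma$ and $z_\gamma$ are affine in $X$, with coefficients and values bounded by $\beta^{2q}d^{O(1)}$.

Up to a multinomial factor, every monomial in $y,z$ of degree at most $p$ is a coefficient of $(1+iy+jz)^p$ viewed as a polynomial in $(i,j)$. Lagrange interpolation on $\{0,\dots,p\}^2$ recovers each such coefficient with weights at most $((p+1)!)^2$. Thus $y\widehat P(z)$ is a combination of $(p+1)^2$ such powers, with coefficients $p^{O(p)}$.

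Normalizing the affine forms gives a packing with
$$h=d,\qquad J=\lceil N/q\rceil(p+1)^2,\qquad\Lambda=O(qp\log\beta)=O(qp^3\log d).$$
By (B.2), the depth is $O(Np^3/(qw)+qp^4)$. Choosing $q=\lceil\sqrt{N/w}\rceil$ gives $O(\sqrt{N/w}\log^8d)$.

Finally, $\mathcal F_k\subset\mathcal W_{(k+2)d}$ for $\phi=\tanh$. Each row of each gated matrix uses one neuron. Each row of $M_0$ uses two, with constant gate $\tanh1$ and output weight $1/(2\tanh1)$. The lower bounds follow from Proposition 4.4. □

## D PROOF OF PROPOSITION 4.4 (COUNTING BOUND)

**Step 1: find a large ball of targets.** Random signs and Hoeffding's inequality give $\lfloor d^\alpha\rfloor$ unit vectors $a_j$, supported on the first $\lfloor d/2\rfloor$ coordinates, with $|a_i^\top a_j|\le d^{-1/4}$ for $i\ne j$. In terms of normalized Hermite coefficients,
$$\mathbb E[\phi(a_i^\top\mu)\phi(a_j^\top\mu)]=\sum_{e\ge0}\hat\phi_e^2\,(a_i^\top a_j)^e.$$
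Each summand is a positive semidefinite matrix in $(i,j)$. Since $\phi$ is not a polynomial, some fixed $e>4\alpha$ has $\hat\phi_e\ne0$. The matrix $[(a_i^\top a_j)^e]$ has off-diagonal absolute row sums at most $d^{\alpha-e/4}\le1/2$. The Gram matrix of the gates is therefore at least $c_1^2I$ for a constant $c_1>0$.

For $\mathcal W_N$, set $v_j=0$, $\theta_j'=1$ and $\theta_j=0$. Then $\mathbb E\|f\|^2\ge c_1^2\sum_j\|u_j\|^2$.

For $\mathcal F_k$, set $M_0=0$ and $\theta_l=0$, and support each $M_l$ on the last $\lceil d/2\rceil$ columns. Independence of the two groups of coordinates gives $\mathbb E\|f\|^2\ge c_1^2\sum_l\|M_l\|_F^2$.

In either case, $\mathcal C$ contains a linear image of a Euclidean unit ball of dimension at least $\kappa dw/2$. The $L^2$ distance between two images is at least $c_1$ times the distance between their parameters.

**Step 2: cover the Transformers.** A standard Transformer has $O(Ddw)$ parameters. Its last LayerNorm and bounded head make its output polynomially bounded on every input. By Markov's inequality, there is $M=d^{O(1)}/\varepsilon$ such that inputs with $\max_i\|x_i\|>M$ contribute at most $\varepsilon/2$ to the $L^2$ distance between any two such networks.

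On the remaining inputs, measure states by their largest token norm. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$ at every set size, and normalization is $\epsilon_0^{-1/2}$-Lipschitz. Every block after the first has polynomially bounded input. It is therefore $d^{O(1)}$-Lipschitz jointly in its input and parameters. For the embedding and first block, the constant is $(dM)^{O(1)}$.

The output is thus $d^{O(D)}\varepsilon^{-O(1)}$-Lipschitz in the parameters. A parameter grid gives an $\varepsilon$-cover in $L^2$ whose size has logarithm
$$O\big(Ddw\,[D\log d+\log(1/\varepsilon)]\big).$$
At precision $b$, listing all networks gives the alternative bound $O(Ddw\,[b+\log d])$. Both bounds absorb the choices of depth at most $D$ and of head counts.

**Step 3: compare volumes.** Every target lies within $2\varepsilon$ of a cover element. The parameters of the targets near one element form a set of diameter at most $4\varepsilon/c_1$. For $\varepsilon\le c_1/4$, this set occupies at most a fraction $(4\varepsilon/c_1)^{\kappa dw/2}$ of the ball in Step 1. The logarithm of the cover size is therefore at least
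$$\tfrac12\,\kappa dw\,\log\frac{c_1}{4\varepsilon}.$$
Comparing with Step 2 and dividing by $dw$ proves (4) for sufficiently small $c$. □
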